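\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\rh}{\boldsymbol{\rho}}
\newcommand{\Dl}{\boldsymbol{\Delta}}
\newcommand{\gm}{\boldsymbol{\gamma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Exact Minimax Bias of Gaussian Covariance Estimation:
Real Data under Small Contamination and Complex Data up to Breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the covariance matrix of a zero-mean
Gaussian vector can be estimated when a known fraction $\varepsilon$ of the
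observations comes from an arbitrary distribution. The error is the largest
factor by which the variance in some direction is overestimated or
underestimated. In the first part, we prove a sharp inequality between the
overlap of a family of Gaussian densities and the circumradius of their
covariance matrices. In the second part, we deduce that the minimax
asymptotic bias, among all estimators and in every dimension, is exactly that
of a single scalar variance. For real data this is proved for $\varepsilon$
below an absolute constant, which does not depend on the dimension, and the
value is $1+\sqrt{\pi e/2}\,\varepsilon+O(\varepsilon^2)$. For circular
complex data it is proved for every $\varepsilon<1/2$. In both cases the
optimum is attained by an estimator that also attains the Cram\'er-Rao Bound
asymptotically when there are no outliers. The results concern a fixed
dimension and a growing sample size, and no efficient algorithm is claimed.
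\end{abstract}

\section{Introduction}

Adaptive beamformers, detectors and Direction of Arrival (DOA) estimators are
built on an estimated covariance or scatter matrix, often obtained from data
that contain outliers \cite{OTKP}. The limits on the \emph{efficiency} of such
an estimate are well understood. For Gaussian data they are given by the
Cram\'er-Rao Bound (CRB) and the Slepian-Bangs formula. Fortunati, Gini, Greco,
Zoubir and Rangaswamy \cite{FGGZR} obtained the semiparametric counterparts
for Complex Elliptically Symmetric (CES) data, and the theory was carried
further in \cite{FRP,FDO}. The paper \cite{FGGZR} ends by asking whether there
is an optimal trade-off between efficiency and robustness.

An answer requires the limit on \emph{robustness}. Its classical measure is
Huber's minimax bias \cite{Huber}: the smallest asymptotic error that can be
guaranteed against an arbitrary contamination of mass $\varepsilon$. Scalar
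location and scale problems are treated in \cite{Huber,MZ}. For matrices, the
available results are of three kinds. Firstly, there is optimality within a
class: Tyler's estimator has the smallest maximum shape bias among
$M$-estimators \cite{Adrover}. Secondly, He and Simpson \cite{HS} give a
general lower bound based on two indistinguishable parameter values, and
minimum distance arguments \cite{DL} come within a factor of two of it; see
\cite{MSY} for projection estimators. Thirdly, Chen, Gao and Ren \cite{CGR}
showed that the deepest scatter matrix has the optimal error rate in operator
norm, up to constants. Adrover and Ruiz \cite{AR} computed its maximum bias at
the real Gaussian model. On the variance scale, this bias is about
$1+4.67\varepsilon$, the minimum distance guarantee is about
$1+4.13\varepsilon$, and the lower bound is about $1+2.07\varepsilon$. To our
knowledge, the exact minimax bias of the covariance matrix has not been found
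in any dimension larger than one.

The factor of two has a geometric origin. The lower bound measures the
\emph{diameter} of the set of covariance matrices compatible with the data,
whereas an estimator has to find a \emph{center} for this set. In the operator
norm, the radius of a set can be almost as large as its diameter.

The aim of this paper is to close the gap at the zero-mean Gaussian model. We
prove that the two-point bound is the exact minimax bias in every dimension,
for real data when $\varepsilon$ is below an absolute constant, and for complex
data when $\varepsilon<1/2$. We then show that one estimator attains both this
bias and the CRB. Thus, at this model and for these two criteria, there is
nothing to trade. A reference density generator has to be fixed for the
question to make sense. Indeed, the mixture
$(1-\varepsilon)\mathcal N(\mb0,\Sg)+\varepsilon\mathcal N(\mb0,c\Sg)$ is
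itself elliptical, with covariance $(1-\varepsilon+\varepsilon c)\Sg$, so that
an unrestricted generator makes the minimax bias of the covariance infinite.

The main tool is a lower bound on the integral of the maximum of several
Gaussian densities, a quantity known in universal coding as the Shtarkov sum
\cite{Sht}. It is a matrix analogue of Linhart's inequality between mean width
and circumradius \cite{Linhart}. Related problems on the second moments of
partitions of complex Gaussian space arise in quantum steering \cite{ZC}. Two
standard ideas enter the construction of the estimator: comparing distributions
on likelihood-ratio sets \cite{Yat}, and restricting an efficient estimator so
as to protect it in a larger model \cite{Bickel}.

\textit{Notation}: Vectors and matrices are written in lower and upper case
boldface. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and
$d\in\{1,2\}$ is its real dimension. The superscript $H$ denotes the conjugate
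transpose, $\preceq$ the positive semidefinite order, and $\|\cdot\|$ the
Euclidean norm. We write $\varphi$ and $\Phi$ for the standard normal density
and distribution function, $x_+=\max(x,0)$, and $E\{X;\mathcal E\}$ for the
expectation of $X$ restricted to the event $\mathcal E$. All covariance
matrices are positive definite.

\section{The contaminated Gaussian model and the main result}
\label{sec_model}

Let $P_{\Sg}$ be the zero-mean Gaussian law on $\mathbb F^N$, circular if $d=2$,
with density
\be
f_{\Sg}(\mb z)\propto(\det\Sg)^{-d/2}
\exp\left(-\tfrac d2\,\mb z^H\Sg^{-1}\mb z\right).
\ee
We observe $L$ independent snapshots with law
\be\label{model}
(1-\varepsilon)P_{\Sg}+\varepsilon H,
\ee
where the probability measure $H$ is an arbitrary nuisance parameter. The
error of an estimate $\mb C$ is
\be
D(\mb C,\Sg)\triangleq
\max\{\lambda_{\max}(\Sg^{-1}\mb C),\lambda_{\max}(\mb C^{-1}\Sg)\}.
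\ee
Thus $D(\mb C,\Sg)\le b$ means $b^{-1}\Sg\preceq\mb C\preceq b\Sg$. The function
$\ln D$ is a metric and is invariant under a common congruence of its
arguments.

\begin{definition}
The minimax bias is the infimum of the numbers $\beta$ for which some
sequence of estimators satisfies
$\sup_{\Sg,H}\Pr\{D(\hat\Sg,\Sg)>\beta\}\to0$ as $L\to\infty$.
\end{definition}

We first describe the scalar problem. Let $p_\sigma$ be the density of
$s=|z|^2$, for a scalar Gaussian $z$ of variance $\sigma$. For $b>1$, the
densities $p_b$ and $p_{1/b}$ cross only at $s_b\triangleq2\ln b/(b-b^{-1})$.
With $X\sim p_1$, put
\be
\pi_+\triangleq\Pr\{X>s_b/b\},\qquad \pi_-\triangleq\Pr\{X<bs_b\},
\ee
\be
W(b)\triangleq\int_0^\infty\max(p_b,p_{1/b})\,ds=\pi_++\pi_-.
\ee
Since $(xp_1(x))'=\frac d2(1-x)p_1(x)$, we have
\be\label{qb}
q_b\triangleq E\{X-1;X>s_b/b\}=E\{1-X;X<bs_b\}=\tfrac2d\,s_bp_b(s_b),
\qquad bW'(b)=d\,q_b.
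\ee
The function $W$ increases from $W(1)=1$ to $2$. For $0<\varepsilon<1/2$, define
$b(\varepsilon)$ by
\be\label{beps}
W(b(\varepsilon))=\frac1{1-\varepsilon}.
\ee
From $W'(1)=2p_1(1)$ we get
$b(\varepsilon)=1+\sqrt{\pi e/2}\,\varepsilon+O(\varepsilon^2)$ for real data
and $b(\varepsilon)=1+\frac e2\varepsilon+O(\varepsilon^2)$ for complex data.

\begin{theorem}\label{main}
There is an absolute constant $\varepsilon_0\in(0,1/2)$ with the following
property. Let $N\ge1$, and assume that $\mathbb F=\mathbb R$ and
$0<\varepsilon<\varepsilon_0$, or that $\mathbb F=\mathbb C$ and
$0<\varepsilon<1/2$. Then the minimax bias in the model \eqref{model} equals
$b(\varepsilon)$. More precisely:
\begin{enumerate}
\item For every $L$ and every estimator,
$\sup_{\Sg,H}\Pr\{D(\hat\Sg,\Sg)\ge b(\varepsilon)\}\ge1/2$.
\item Put $n=N^2+1$ and $\eta=8n\sqrt{\ln(L+1)/L}$. There is an estimator
$\hat\Sg$, depending on $\varepsilon$, such that for all large $L$
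\be\label{finite}
\sup_{\Sg,H}\Pr\{D(\hat\Sg,\Sg)>b_L\}\le8(L+1)^{-n^2},
\quad\text{where}\quad W(b_L)=\frac{1+2n\eta}{1-\varepsilon}.
\ee
\item If the snapshots have law $P_{\Sg}$, the same estimator equals the Sample
Covariance Matrix (SCM) with probability tending to one, uniformly in $\Sg$.
In particular, it is regular and asymptotically normal, and the covariance of
its limit law is the CRB.
\end{enumerate}
\end{theorem}

Part 1 is the usual two-point argument \cite{Huber,HS}. Let
$b=b(\varepsilon)$ and $\Sg_\pm=\mathrm{diag}(b^{\pm1},1,\ldots,1)$. By
\eqref{beps}, $(1-\varepsilon)\max(f_{\Sg_+},f_{\Sg_-})$ is a probability
density, and it has the form \eqref{model} for both matrices. Every estimate
satisfies $D(\hat\Sg,\Sg_+)D(\hat\Sg,\Sg_-)\ge b^2$. Hence one of the two factors
is at least $b$ with probability at least $1/2$. Parts 2 and 3 are proved in
Sec.~\ref{sec_est}.

\section{An overlap inequality for Gaussian densities}
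\label{sec_overlap}

For a finite family $\Sg_1,\ldots,\Sg_m$, define
\be
F(\mb z)\triangleq\max_jf_{\Sg_j}(\mb z),\qquad
V\triangleq\int F(\mb z)\,d\mb z,\qquad
r\triangleq\min_{\mb C}\max_jD(\mb C,\Sg_j).
\ee
By passing to the marginal in the direction where the variance ratio of two
members is extreme, we obtain
\be\label{twopoint}
V\ge W\left(\sqrt{D(\Sg_j,\Sg_k)}\right).
\ee
The next theorem replaces half the diameter by the radius.

\begin{theorem}\label{overlap}
If $\mathbb F=\mathbb C$, then $V\ge W(r)$. If $\mathbb F=\mathbb R$, then
$V\ge W(\min(r,b_0))$, where $b_0>1$ is an absolute constant, independent of
$N$ and $m$.
\end{theorem}

We argue by contradiction, in the following steps:
\begin{itemize}
\item[\textit{A}.] Pass to an extremal counterexample and compute its second
moments.
\item[\textit{B}.] Derive a growth property of the scalar marginals of $F$.
\item[\textit{C}.] Bound an averaged inverse covariance from above. This
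settles the complex case.
\end{itemize}
The real case is completed in Sec.~\ref{sec_real}.

\subsection{An extremal family}

For distinct members, the cells
$\mathcal Z_j\triangleq\{f_{\Sg_j}>f_{\Sg_k}\ \forall k\ne j\}$ partition
$\mathbb F^N$ up to a null set. Put $\pi_j=P_{\Sg_j}(\mathcal Z_j)$, so that
$V=\sum_j\pi_j$, and define
\be
\mb A\triangleq\sum_j\pi_j\Sg_j^{-1},\qquad
\mb M\triangleq\int\mb z\mb z^HF(\mb z)\,d\mb z.
\ee
Given $b>1$, an \emph{upper contact} is a pair $(j,\mb v)$ with $\|\mb v\|=1$ and
$\Sg_j\mb v=b\mb v$. A \emph{lower contact} is a pair $(j,\mb w)$ with
$\|\mb w\|=1$ and $\Sg_j\mb w=b^{-1}\mb w$.

\begin{lemma}\label{extremal}
Let $b_0>1$, and suppose that $V<W(\min(r,b_0))$ for some family. Then there
are $b\in(1,b_0^2)$ and a family of distinct matrices with
$b^{-1}\mb I\preceq\Sg_j\preceq b\mb I$ and $V<W(b)$ for which the following holds.
There are finitely supported probability distributions on the upper and on
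the lower contacts, with averages denoted by $\av{\cdot}$, such that
\be\label{balance}
\av{\mb v\mb v^H}=\av{\mb w\mb w^H}\triangleq\rh,
\ee
\be\label{moment}
\mb M=\sum_j\pi_j\Sg_j+q(b-b^{-1})\rh\quad\text{for some }q\in[0,q_b].
\ee
\end{lemma}

\begin{proof}
Keep $N$ and $m$ fixed and minimize $J=V-W(\min(r,b_0))$. By \eqref{twopoint},
$J<0$ implies $D(\Sg_j,\Sg_k)<b_0^2$ for all $j,k$. We may normalize
$\Sg_1=\mb I$, so the continuous function $J$ attains its negative minimum.
Discard repeated members of a minimizer and call its radius $b$. Then
$1<b<b_0^2$ and $V<W(b)$. After a congruence, $\mb I$ is an optimal center.

Write a contact as $(j,e,\mb u)$, where $e=\pm1$ and $\Sg_j\mb u=b^e\mb u$. The
convex hull of the compact set of matrices $e\mb u\mb u^H$ contains zero.
Otherwise some Hermitian $\mb X$ has $e\mb u^H\mb X\mb u<0$ at all contacts, and
congruence by $\exp(t\mb X/2)$ moves all the spectra into $(b^{-1},b)$ for small
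$t>0$. Hence there are finitely many contacts $(j_i,e_i,\mb u_i)$ and positive
weights under which the matrices $e_i\mb u_i\mb u_i^H$ sum to zero. Taking traces
shows that the two signs have equal weight. This gives \eqref{balance}.

By \eqref{balance}, for every $\mb C$ these contacts include an upper one and a
lower one with $\mb v^H\mb C\mb v\le\mb w^H\mb C\mb w$. Therefore the radius of any
other family $(\Sg_j')$ is at least $\min_i(\mb u_i^H\Sg'_{j_i}\mb u_i)^{e_i}$.
Apply this to $\Sg_j(t)=\Sg_j^{1/2}\exp(t\mb X_j)\Sg_j^{1/2}$, where the $\mb X_j$
are arbitrary Hermitian matrices. As $t\downarrow0$,
\be
\ln r(t)\ge\ln b+t\min_ie_i\mb u_i^H\mb X_{j_i}\mb u_i+o(t).
\ee
Since ties have measure zero, dominated convergence gives
$V'(0)=\frac d2\sum_j\tr(\mb X_j\mb G_j)$, where
\be
\mb G_j\triangleq\int_{\mathcal Z_j}
\left(\Sg_j^{-1/2}\mb z\mb z^H\Sg_j^{-1/2}-\mb I\right)f_{\Sg_j}(\mb z)\,d\mb z.
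\ee
The function $x\mapsto W(\min(\exp x,b_0))$ is nondecreasing, and its left
derivative at $\ln b$ is at most $d\,q_b$. Minimality of $J$ thus implies
\be
\sum_j\tr(\mb X_j\mb G_j)\ge
2q_b\min\left\{0,\min_ie_i\mb u_i^H\mb X_{j_i}\mb u_i\right\}
\ee
for all $(\mb X_j)$. By the separating hyperplane theorem,
\be\label{KKT}
\mb G_j=\sum_{i:\,j_i=j}\mu_ie_i\mb u_i\mb u_i^H,\qquad
\mu_i\ge0,\qquad\sum_i\mu_i\triangleq2q\le2q_b.
\ee

In particular, $\mb G_j$ commutes with $\Sg_j$. The derivative of $V$ under a
common congruence by $\exp(t\mb X/2)$ is therefore
$\frac d2\tr(\mb X\sum_j\mb G_j)$. Since $V$ is invariant, $\sum_j\mb G_j=\mb0$.
If $q>0$, we may thus replace the weights in \eqref{balance} by $\mu_i/q$. If
$q=0$, we keep the original weights. In both cases \eqref{moment} follows from
$\mb M=\sum_j\Sg_j^{1/2}(\pi_j\mb I+\mb G_j)\Sg_j^{1/2}$.
\end{proof}

Until the end of Sec.~\ref{sec_real}, we work with this family and write
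$W=W(b)$.

\subsection{The scalar marginals}

Fix a unit vector $\mb u$. Write the density of $s=|\mb u^H\mb z|^2$ under the
measure $F(\mb z)d\mb z$ as $U(s)p_{1/b}(s)$. Let
$\alpha(\mb z)=\mb u^H\Sg_j^{-1}\mb u\le b$ on $\mathcal Z_j$, and write the
density of $s$ under $\frac d2(b-\alpha(\mb z))F(\mb z)d\mb z$ as
$B(s)p_{1/b}(s)$. Then $U$ is continuous, $B\ge0$, and
\be\label{UB}
\int Up_{1/b}\,ds=V,\qquad
\int Bp_{1/b}\,ds=\tfrac d2\,(bV-\mb u^H\mb A\mb u).
\ee

\begin{lemma}\label{growth}
For almost every $s$ and every $s'>s$,
\be\label{slope}
U(s')\ge U(s)+B(s)(s'-s).
\ee
In particular, $U$ is nondecreasing and $B\le U'$ almost everywhere.
\end{lemma}

\begin{proof}
Write $\mb z=\mb y+\zeta\mb u$ with $\mb y\perp\mb u$. Let $g(\zeta,\mb y)$ be
$F(\mb z)$ divided by the scalar Gaussian density of variance $1/b$ at $\zeta$.
Then $U(s)$ is obtained by averaging $g$ over $|\zeta|^2=s$ and integrating over
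$\mb y$. If $\mb z\in\mathcal Z_j$, the inequality $F\ge f_{\Sg_j}$ gives
\be
g(\zeta',\mb y)\ge g(\zeta,\mb y)
\exp\left\{\tfrac d2(b-\alpha(\mb z))(|\zeta'|^2-|\zeta|^2)
+\mathrm{Re}[c(\zeta'-\zeta)]\right\}
\ee
for all $\zeta'$, where $c$ depends only on $j$ and $\mb y$. Take for $\zeta'$
the point where a Brownian motion in $\mathbb F$ started at $\zeta$ first
reaches $|\zeta'|^2=s'$. Its mean is $\zeta$, so $\exp x\ge1+x$ yields
\be
E\{g(\zeta',\mb y)\}\ge g(\zeta,\mb y)
\left[1+\tfrac d2(b-\alpha(\mb z))(s'-s)\right].
\ee
If $\zeta$ is uniform on $|\zeta|^2=s$, then $\zeta'$ is uniform on
$|\zeta'|^2=s'$. Averaging and integrating over $\mb y$ proves \eqref{slope}.
\end{proof}

\subsection{An upper bound on $\mb A$, and the complex case}

Define
\be
a\triangleq\tr(\rh\mb A),\qquad\omega\triangleq1-\tr(\rh^2)\ge0.
\ee
For the scalar pair $\{b,b^{-1}\}$, the values of $\mb A$ and $\mb M$ are
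\be\label{scalar}
a_b=b\pi_-+b^{-1}\pi_+,\qquad m_b=b(\pi_++q_b)+b^{-1}(\pi_--q_b).
\ee

\begin{lemma}\label{upper}
We have $a<a_b-q_b(b-b^{-1})\omega$.
\end{lemma}

\begin{proof}
Let $\mb u=\mb v$ be the direction of an upper contact, so that
$Up_{1/b}\ge p_b$. Let $\bar s$ be the mean of $p_{1/b}$ conditioned on
$[0,s_b]$. Then $\bar s\le\min(s_b,b^{-1})$. Since $U$ is nondecreasing,
\be
\int_0^{s_b}(s-\bar s)Up_{1/b}\,ds\ge0=\int_0^{s_b}(s-\bar s)p_{1/b}\,ds.
\ee
On $(s_b,\infty)$ we use $Up_{1/b}\ge p_b$. Adding the two parts gives
$\mb v^H\mb M\mb v-\bar sV\ge m_b-\bar sW$. Hence
\be\label{plus}
\tr(\rh\mb M)\ge m_b-b^{-1}(W-V).
\ee
On the other hand, $\Sg_j+\Sg_j^{-1}\preceq(b+b^{-1})\mb I$. By \eqref{moment} and
\eqref{scalar},
\be
\begin{split}
\tr(\rh\mb M)+a&\le(b+b^{-1})V+q_b(b-b^{-1})(1-\omega)\\
&=m_b+a_b-(b+b^{-1})(W-V)-q_b(b-b^{-1})\omega.
\end{split}
\ee
Subtract \eqref{plus} and use $V<W$.
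\end{proof}

Suppose now that $\mathbb F=\mathbb C$. Then $p_{1/b}(s)=be^{-bs}$, and the
crossing condition $p_b(s_b)=p_{1/b}(s_b)$ gives $a_b=b$. In the direction
$\mb w$ of a lower contact we have $U\ge1$. By \eqref{UB} and
Lemma~\ref{growth},
\be
bV-\mb w^H\mb A\mb w\le\int_0^\infty be^{-bs}\,dU(s)=b(V-U(0))\le b(V-1).
\ee
Averaging gives $a\ge b=a_b$, which contradicts Lemma~\ref{upper}. Since $b_0$
was arbitrary, Theorem~\ref{overlap} is proved for complex data.

\section{The overlap inequality for real data}
\label{sec_real}

The last step used the constant hazard rate of the exponential law, and it
has no sharp analogue for real data. Here the lower bound on $a$ will also use
the members that carry the upper contacts, taken two at a time.

\subsection{A family of lower bounds on $\mb A$}

Let $\mb w$ be the direction of a lower contact. We use the variable
$S=b(\mb w^T\mb z)^2$, regard $U$ as a function of $S$, and replace $B$ by $B/b$.
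Then \eqref{slope} keeps its form. With $E$ denoting expectation for
$S\sim p_1$, the $\chi^2_1$ law, we have
\be
U\ge1,\qquad E\{U\}=V,\qquad
E\{B\}=\tfrac12(V-b^{-1}\mb w^T\mb A\mb w).
\ee
For a threshold $T>0$, define
\be\label{cT}
c_T\triangleq\frac{2E\{S;S<T\}}{E\{S+1;S<T\}},\qquad
\nu_T(S)\triangleq1-\frac{c_T}2\left(1+\frac1S\right).
\ee
Note that $0<c_T<1$, that $\nu_Tp_1=p_1+c_Tp_1'$, and that
$E\{S\nu_T;S<T\}=0$. Since $\nu_T$ is increasing, it is positive on
$[T,\infty)$.

\begin{lemma}\label{lower}
Put $\mathcal K_T(\mb w)\triangleq E\{\nu_T(U-1);S>T\}\ge0$. Then
\be\label{minus}
\frac{c_T}2\left(V-b^{-1}\mb w^T\mb A\mb w\right)\le V-1-\mathcal K_T(\mb w).
\ee
\end{lemma}

\begin{proof}
Let $h=U-1$, and let $\hat h$ be its greatest convex minorant on $[0,T]$. This
minorant is nonnegative and nondecreasing, and $\hat h(T)=h(T)$.

We claim that $B\le\hat h'$ almost everywhere on $(0,T)$. If $\hat h(S)=h(S)$
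and both functions are differentiable at $S$, then $\hat h'(S)=h'(S)\ge B(S)$.
If $\hat h(S)<h(S)$, then $\hat h$ is affine around $S$ and up to a point $S'>S$
with $\hat h(S')=h(S')$. In this case \eqref{slope} gives
$B(S)\le(h(S')-h(S))/(S'-S)\le\hat h'(S)$.

Next we show that
\be\label{inner}
\int_0^T(\hat h-c_T\hat h')p_1\,dS+c_T\hat h(T)p_1(T)\ge0.
\ee
The function $\hat h$ is a nonnegative mixture of the constant $1$ and of the
functions $(S-x)_+$, $0\le x<T$. For the constant, \eqref{inner} is clear. For
$(S-x)_+$, integration by parts turns its left side into
\be
\int_0^T\frac{(S-x)_+}S\;S\nu_T(S)p_1(S)\,dS.
\ee
The first factor is nondecreasing. The second has integral zero and changes
sign once, from negative to positive. This proves \eqref{inner}.

Finally, $B\le h'$ gives
\be
\int_T^\infty(h-c_TB)p_1\,dS\ge c_Th(T)p_1(T)+\mathcal K_T(\mb w).
\ee
On $(0,T)$ we have $h-c_TB\ge\hat h-c_T\hat h'$. Together with \eqref{inner}, this
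yields $E\{h-c_TB\}\ge\mathcal K_T(\mb w)$, which is \eqref{minus}.
\end{proof}

A single member whose variance along $\mb w$ is $\sigma$ has marginal ratio
$U_\sigma=p_{b\sigma}/p_1$. Define
\be
K_T(\sigma)\triangleq E\{\nu_T(U_\sigma-1);S>T\},\qquad
\Xi_T\triangleq W-1-\frac{c_T}2\left(W-\frac{a_b}b\right)-K_T(b).
\ee
For the scalar pair $\{b,b^{-1}\}$ and $T=bs_b$, we have $h=B=0$ below $T$, while
$U=U_b$ and $B=h'$ above $T$. Thus \eqref{minus} is an equality for this pair,
that is,
\be\label{exact}
\Xi_{bs_b}=0.
\ee
Now average \eqref{minus} over $\mb w$. Since $c_T<2$, we may replace $V$ by $W$
on both sides. Inserting Lemma~\ref{upper}, we get
\be\label{master}
\frac{c_T}2\,q_b(1-b^{-2})\,\omega<\Xi_T+K_T(b)-\av{\mathcal K_T(\mb w)}
\qquad\text{for every }T>0.
\ee

\subsection{The contribution of two upper contacts}

Put $R=\ln b$. In the rest of this section $R$ is small, and all the
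$O(\cdot)$ terms have absolute constants. They involve only scalar Gaussian
integrals and operator norm bounds, so they do not depend on $N$, on $m$ or on
the family.

To an upper contact $(j,\mb v)$ we associate the matrix
\be\label{Y}
\mb Y\triangleq\frac{b\mb I-\Sg_j}{\sinh R},\qquad
\mb0\preceq\mb Y\preceq2(\mb I-\mb v\mb v^T).
\ee
Let $(\mb Y,\mb v)$ and $(\mb Y',\mb v')$ be independent draws from the
distribution on the upper contacts, both independent of $\mb w$. Put
$\Dl=\mb Y-\mb Y'$ and
\be
\Lambda(\kappa)\triangleq\av{\mb w^T\mb Y\mb w}-\kappa\av{\|\Dl\mb w\|}.
\ee
We also need the positive constants
\be\label{consts}
k_T\triangleq E\{\nu_T\,(S-1);S>T\},\quad
n_T\triangleq\frac{2\varphi(0)}{k_T}E\{\nu_T\sqrt S;S>T\},\quad
\kappa_T\triangleq(4+n_T^{-2})^{-1/2},
\ee
which we use for $T\ge1$.

\begin{lemma}\label{pairs}
Fix $T_0\ge1$ and $0<\kappa<\kappa_{T_0}$, and let $T=T_0+O(R)$. For all
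sufficiently small $R$,
\be
K_T(b)-\av{\mathcal K_T(\mb w)}\le
\frac{k_{T_0}R}2\left[\Lambda(\kappa)+O(R)\,\omega\right].
\ee
\end{lemma}

\begin{proof}
Fix $\mb w$ and the two members $\Sg,\Sg'$. Let $\sigma,\sigma'$ be their
variances along $\mb w$, and put $\ell=\mb w^T\mb Y\mb w$,
$\ell'=\mb w^T\mb Y'\mb w$ and $\mb P=\mb I-\mb w\mb w^T$. On $[b^{-1},b]$ we
have $K_T'=k_{T_0}/2+O(R)$. Therefore
\be\label{Kloss}
K_T(b)-K_T(\sigma)=\frac{k_{T_0}R}2(1+O(R))\,\ell.
\ee

We use two lower bounds on $U$. The first is $U\ge\max(U_\sigma,U_{\sigma'})$.
It gives $\mathcal K_T(\mb w)\ge\max(K_T(\sigma),K_T(\sigma'))$.

For the second, condition on $\mb w^T\mb z=\zeta$. Under $P_{\Sg}$, the vector
$\mb P\mb z$ is then Gaussian with covariance at most $b\mb I$ and mean
$\zeta\gm$, where $\gm=\mb P\Sg\mb w/\sigma=-\sinh(R)\mb P\mb Y\mb w/\sigma$.
Define $\gm'$ in the same way. The hyperplane bisecting the two conditional
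means leaves a conditional probability of at least
$\Phi(|\zeta|\,\|\gm-\gm'\|/(2\sqrt b))$ on the side of each member. On each side,
bound $F$ from below by the density of that member. We obtain
\be\label{split}
U(S)\ge\left(U_\sigma(S)+U_{\sigma'}(S)\right)
\Phi\left(\frac{\sqrt S\,\|\gm-\gm'\|}{2b}\right),
\ee
which also holds when $\gm=\gm'$. Moreover,
$\|\gm-\gm'\|=R\|\mb P\Dl\mb w\|+O(R^2)\|\Dl\mb w\|$. Multiply \eqref{split} by
$\nu_T$ and integrate over $S>T$, using $\Phi(x)\ge\frac12+\varphi(0)(x-x^3/6)$
for $x\ge0$. This gives
\be
\mathcal K_T(\mb w)\ge\frac{K_T(\sigma)+K_T(\sigma')}2
+\frac{k_{T_0}R}2\left[n_{T_0}\|\mb P\Dl\mb w\|-O(R)\|\Dl\mb w\|\right].
\ee

By \eqref{Kloss}, the two bounds together imply
\be
\begin{split}
\frac{K_T(b)-\mathcal K_T(\mb w)}{k_{T_0}R/2}\le{}&\frac{\ell+\ell'}2
-\max\left\{\tfrac12|\mb w^T\Dl\mb w|,\;n_{T_0}\|\mb P\Dl\mb w\|\right\}\\
&+O(R)\left(\ell+\ell'+\|\Dl\mb w\|\right).
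\end{split}
\ee
The maximum is at least $\kappa_{T_0}\|\Dl\mb w\|$. For small $R$, passing from
$\kappa_{T_0}$ to $\kappa$ absorbs the term $O(R)\|\Dl\mb w\|$. It remains to
average, noting that $\av\ell\le2\omega$ by \eqref{Y} and \eqref{balance}.
\end{proof}

Let $1-\delta$ be the largest eigenvalue of $\rh$, with unit eigenvector $\mb e$.
Write $\rh=(1-\delta)\mb e\mb e^T+\rh_\perp$ and $\tau=\tr(\rh_\perp^2)$, so that
\be\label{omega}
\omega=2\delta-\delta^2-\tau,\qquad0\le\tau\le\delta^2.
\ee

\begin{lemma}\label{algebra}
If $\theta\triangleq2\kappa(1-\delta)$ belongs to $[1/2,1]$, then
\be
\Lambda(\kappa)\le2\delta-2\tau+2\delta(1-\delta)(1-\theta).
\ee
\end{lemma}

\begin{proof}
By \eqref{Y}, $\av{\mb Y}\preceq2(\mb I-\rh)$. Hence
\be\label{alg1}
\av{\mb w^T\mb Y\mb w}\le(1-\delta)\av{\mb e^T\mb Y\mb e}+2\delta-2\tau.
\ee
Put $\mb x=\mb v\mb v^T\mb e$ and $\mb x'=\mb v'\mb v'^T\mb e$. Since
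$\mb Y\mb x=\mb0$ and $\av{\mb x}=(1-\delta)\mb e$, independence gives
\be
(1-\delta)\av{\mb e^T\mb Y\mb e}=-\tfrac12\av{(\Dl\mb e)^T(\mb x-\mb x')}.
\ee
For fixed $\Dl$, the average of $\|\Dl\mb w\|$ over $\mb w$ is at least
$\|\Dl\av{\mb w\mb w^T}\mb e\|=(1-\delta)\|\Dl\mb e\|$, because
$|\mb w^T\mb e|\le1$. Using $\|\Dl\mb e\|\le2$, we find
\be\label{alg2}
(1-\delta)\av{\mb e^T\mb Y\mb e}-\kappa\av{\|\Dl\mb w\|}
\le\av{(\|\mb x-\mb x'\|-\theta)_+}.
\ee
Now $\|\mb x-\mb x'\|\le1$. For $y\in[0,1]$ we have $(y-\theta)_+\le(1-\theta)y^2$,
since $(1-\theta)y^2-y+\theta=(1-y)(\theta-(1-\theta)y)\ge0$. Finally,
$\av{\|\mb x-\mb x'\|^2}=2\delta(1-\delta)$. Adding \eqref{alg1} and \eqref{alg2}
proves the lemma.
\end{proof}

\subsection{End of the proof of Theorem~\ref{overlap}}

Put $\lambda=2\varphi(1)$ and $\pi_0=2(1-\Phi(1))$. For fixed $T\ge1$, as $R\to0$,
\be\label{expand}
\begin{gathered}
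q_b=\lambda+O(R),\qquad W-1=\lambda R+O(R^2),\qquad bs_b=1+O(R),\\
W-a_b/b=\pi_+(1-b^{-2})=2\pi_0R+O(R^2),\qquad K_T(b)=k_TR+O(R^2).
\end{gathered}
\ee
Consequently $\Xi_T=\xi_TR+O(R^2)$, where $\xi_T\triangleq\lambda-c_T\pi_0-k_T$.
We apply \eqref{master} with three thresholds. The numerical constants are
evaluated in the Appendix.

\subsubsection{$T\to\infty$}
Drop the term $\av{\mathcal K_T}\ge0$ from \eqref{master} and let $T\to\infty$, so
that $c_T\to1$. By \eqref{expand}, $\omega\le1-\pi_0/\lambda+O(R)<0.35$ for small
$R$. Since $\tr(\rh^2)\le1-\delta$, we have $\delta<0.35$. By \eqref{omega}, also
$2\delta(1-\delta)<0.35$. Thus
\be\label{range}
\delta<0.23.
\ee
In particular, Lemma~\ref{algebra} applies for $0.39\le\kappa\le0.5$.

\subsubsection{$T=1.44$}
Here $2c_T\lambda/k_T>1.85$, $2\xi_T/k_T<0.061$ and $\kappa_T>0.39$. For small $R$,
\eqref{master} and Lemmas~\ref{pairs} and \ref{algebra} give
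\be
1.85\,\omega-0.061<\Lambda(0.39)\le2.44\,\delta+1.12\,\delta^2-2\tau.
\ee
By \eqref{omega}, this implies $1.26\,\delta-2.97\,\delta^2<0.061$. The left side
is concave, and it exceeds $0.07$ at $\delta=0.07$ and at $\delta=0.23$. In view
of \eqref{range}, we conclude that $\delta<0.07$.

\subsubsection{$T=bs_b$}
By \eqref{exact}, $\Xi_T$ vanishes exactly, so every error term is a multiple of
$\omega$. We use Lemma~\ref{pairs} with $T_0=1$, for which $2c_1\lambda/k_1>1.27$
and $\kappa_1>0.417$. For small $R$,
\be
1.27\,\omega<\Lambda(0.417)\le2.332\,\delta+1.336\,\delta^2-2\tau.
\ee
The first inequality is strict even if $\omega=0$, because \eqref{master} is
strict. By \eqref{omega}, we get $\delta(0.208-2.606\,\delta)<0$. This is
impossible for $0\le\delta<0.07$.

There is therefore an absolute constant $R_0>0$ such that no family as in
Lemma~\ref{extremal} has $\ln b<R_0$. Theorem~\ref{overlap} follows with
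$b_0=\exp(R_0/2)$.\hfill$\square$

\section{An estimator attaining the minimax bias and the CRB}
\label{sec_est}

We now prove parts 2 and 3 of Theorem~\ref{main}, with
$\varepsilon_0=1-1/W(b_0)$. Take $L$ so large that $b_L$ in \eqref{finite} is
defined and, in the real case, smaller than $b_0$.

\subsection{Construction and maximum bias}

Let $\mathcal C$ be the class of intersections of at most $N^2$ sets of the form
$\{\mb z:\mb z^H\mb X\mb z>c\}$, with $\mb X$ Hermitian and $c$ real. These sets
are halfspaces in the variable $\mb z\mb z^H$, so their Vapnik-Chervonenkis (VC)
dimension is at most $n$. The shatter coefficient $\mathsf s_L$ of $\mathcal C$
is therefore at most $(L+1)^{n^2}$. Let $P$ be the law of the snapshots and
$\hat P$ their empirical law. The VC inequality \cite[Theo.~12.5]{DGL} states
that the event
\be
\mathcal E\triangleq
\left\{\sup\nolimits_{C\in\mathcal C}|\hat P(C)-P(C)|\le\eta\right\}
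\ee
fails with probability at most $8\,\mathsf s_L\exp(-L\eta^2/32)\le8(L+1)^{-n^2}$.

Define the set of compatible matrices and the set of their centers by
\be
\mathcal S\triangleq\left\{\Sg':\sup\nolimits_{C\in\mathcal C}
\left[(1-\varepsilon)P_{\Sg'}(C)-\hat P(C)\right]<2\eta\right\},
\ee
\be
\mathcal A\triangleq\bigcap_{\Sg'\in\mathcal S}
\{\mb C:b_L^{-1}\Sg'\preceq\mb C\preceq b_L\Sg'\}.
\ee
Consider at most $n$ distinct members of $\mathcal S$. Their cells are disjoint
and belong to $\mathcal C$, so
\be
(1-\varepsilon)V=\sum_j(1-\varepsilon)P_{\Sg_j}(\mathcal Z_j)\le1+2n\eta.
\ee
Thus $V\le W(b_L)$, and Theorem~\ref{overlap} gives $r\le b_L$. The sets that
define $\mathcal A$ are compact and convex, they lie in a real space of
dimension at most $n-1$, and any $n$ of them have a common point. By Helly's
theorem, $\mathcal A$ is nonempty.

Let $\tilde\Sg$ be the SCM. We define
\be\label{estimator}
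\hat\Sg\triangleq\operatorname*{argmin}_{\mb C\in\mathcal A}
\left\|\tilde\Sg^{-1/2}\mb C\tilde\Sg^{-1/2}-\mb I\right\|_F.
\ee
If $\tilde\Sg$ is singular we put $\hat\Sg=\mb I$, and otherwise, if $\mathcal S$
is empty, we put $\hat\Sg=\tilde\Sg$. The minimizer is unique, and it is
equivariant under invertible linear maps of the data.\footnote{It is also
measurable. The suprema over $\mathcal C$ can be restricted to rational
coefficients. The set $\mathcal S$ is open, so $\mathcal A$ is a countable
intersection, and \eqref{estimator} is a limit of projections on finite
intersections.}

On $\mathcal E$, the true $\Sg$ belongs to $\mathcal S$, because
$(1-\varepsilon)P_{\Sg}\le P$. The SCM is nonsingular, because each set
$\{|\mb u^H\mb z|^2>0\}$ with $\mb u\ne\mb0$ has empirical mass at least
$1-\varepsilon-\eta>0$. Hence $\hat\Sg\in\mathcal A$ and $D(\hat\Sg,\Sg)\le b_L$.
This proves part 2.

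\subsection{Efficiency in the absence of outliers}

Let $P=P_{\Sg}$. By equivariance we may take $\Sg=\mb I$. On $\mathcal E$, every
$\Sg'\in\mathcal S$ satisfies
\be\label{clean}
(1-\varepsilon)P_{\Sg'}(C)\le P_{\mb I}(C)+3\eta,\qquad C\in\mathcal C.
\ee
Let $\sigma\in[0,\infty]$ be a limit point, as $L\to\infty$, of variances
$\mb u^H\Sg'\mb u$ with $\|\mb u\|=1$ and $\Sg'$ satisfying \eqref{clean}. Apply
\eqref{clean} to $\{|\mb u^H\mb z|^2>c\}$, pass to the limit, and then let
$c\to\infty$. This gives $\sigma\le1$. Applying it to $\{|\mb u^H\mb z|^2<c\}$ and
letting $c\to0$ gives $\sigma\ge(1-\varepsilon)^{2/d}$. Therefore, on $\mathcal E$,
\be\label{small}
\sup_{\Sg'\in\mathcal S}D(\Sg',\mb I)\le(1-\varepsilon)^{-2/d}+o(1),
\ee
with a deterministic $o(1)$ term.

The function $xp_1(x)$ is maximal at $x=1$. By \eqref{qb},
$bW'(b)\le2p_1(1)<d/2$ in both fields. Hence $W(b)<b^{d/2}$ for $b>1$, and so
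$(1-\varepsilon)^{-2/d}<b(\varepsilon)\le b_L$. By \eqref{small} and the triangle
inequality, $\mathcal A$ contains a fixed neighborhood of $\mb I$ on $\mathcal E$,
for all large $L$. The SCM lies in this neighborhood with probability tending
to one, and then $\hat\Sg=\tilde\Sg$. Since the SCM is the efficient estimator
in the zero-mean Gaussian model, part 3 follows.\hfill$\square$

\section{The minimax bias for array processing}

In the stochastic DOA model, the covariance of the snapshots is
\be\label{doa}
\Sg=\sum_{k,l=1}^K\Gamma_{kl}\,\mb a(\nu_k)\mb a(\nu_l)^H+\sigma^2\mb I,
\ee
where $\mb a(\nu_k)$ are the steering vectors, $\boldsymbol\Gamma$ is the unknown
source covariance and $\sigma^2$ is the noise power. Assume that the
uncontaminated snapshots are circular Gaussian and that $0<\varepsilon<1/2$.
With the probability given in \eqref{finite}, the estimator \eqref{estimator}
reproduces, within the factor $b_L\to b(\varepsilon)$, the output power
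$\mb w^H\Sg\mb w$ of every beamformer and the Capon spectrum
$1/(\mb a^H\Sg^{-1}\mb a)$ in every direction. For complex data, \eqref{beps}
takes the explicit form
\be
(1-b^{-2})\,b^{-2/(b^2-1)}=\frac{\varepsilon}{1-\varepsilon}.
\ee

Knowledge of the structure \eqref{doa} does not reduce the minimax bias, even
if the DOAs and the noise power are known. Increasing $\Gamma_{11}$ is a
rank-one change of $\Sg$, and it can be chosen so that the relative eigenvalues
of the two matrices are $(b^2,1,\ldots,1)$. This pair is congruent to the one
used for the lower bound in Sec.~\ref{sec_model}.

\section{Conclusion}

Under Huber contamination of a zero-mean Gaussian law, the whole covariance
matrix can be estimated with the same minimax bias as one variance, and this
can be done without losing asymptotic efficiency on clean data. We proved this
for complex data with $\varepsilon<1/2$ and for real data with
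$\varepsilon<\varepsilon_0$. The constant $\varepsilon_0$ is independent of the
dimension, but we have not evaluated it. We expect the real result to hold up
to $1/2$, although our proof does not show it. The estimator uses the value of
$\varepsilon$, and the rate $b_L-b(\varepsilon)=O(N^4\sqrt{\ln L/L})$ at fixed
$\varepsilon$ has not been optimized. A practical algorithm with the same bias,
and the corresponding result for other density generators, remain open.

\appendix[Evaluation of the constants]

For $T=x^2$, put $\bar P=2(1-\Phi(x))$ and $\lambda_T=2x\varphi(x)$. Then
$E\{S;S<T\}=1-\bar P-\lambda_T$. From \eqref{cT} and \eqref{consts}, using
$\nu_Tp_1=p_1+c_Tp_1'$, we obtain
\be
c_T=\frac{2(1-\bar P-\lambda_T)}{2(1-\bar P)-\lambda_T},\qquad
k_T=\lambda_T-c_T\left(\bar P+(T-1)\frac{\varphi(x)}x\right),
\ee
\be
E\{\nu_T\sqrt S;S>T\}=(2-c_T)\varphi(x)-\frac{c_T}2\varphi(0)E_1(T/2),
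\ee
where $E_1(y)=\int_y^\infty e^{-t}t^{-1}dt$. The values needed are:
\begin{center}
\begin{tabular}{c|cccccc}
$T$&$\varphi(x)$&$\bar P$&$E_1(T/2)$&$c_T$&$k_T$&$E\{\nu_T\sqrt S;S>T\}$\\ \hline
$1$&0.24197&0.31731&0.55977&0.45096&0.34085&0.3245\\
$1.44$&0.19419&0.23014&0.35992&0.56593&0.29551&0.2378
\end{tabular}

\medskip
\begin{tabular}{c|cccc}
$T$&$n_T$&$\kappa_T$&$2c_T\lambda/k_T$&$2\xi_T/k_T$\\ \hline
$1$&0.7595&0.4176&1.2806&0\\
$1.44$&0.6422&0.3945&1.8536&0.0599
\end{tabular}
\end{center}
Finally, $\lambda=0.48394$ and $\pi_0=0.31731$ to five decimals, so that
$1-\pi_0/\lambda<0.345$.

\end{document}
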